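# On the Representation of Definable Sets by Sequences: A Busy Beaver Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belfodil, Kuznetsov and Kaytoue characterized the families of definable sets of pattern setups on $n$ objects by one simple condition, and represented each such family with at most $2^n$ descriptions. We show that neither result has a computable counterpart for sequential patterns. For words and for sequences of itemsets, ordered by the subsequence relation and over any alphabet of at least two items, it is undecidable whether a given family is the family of definable sets of some dataset. Moreover, the sequence length needed to realize all realizable families on $n$ objects lies, for large $n$, between $\mathrm{BB}(2^n/n^c)$ and $\mathrm{BB}(2^n+c)$. Here $c$ is a constant and $\mathrm{BB}(k)$ is the largest integer output by a program of at most $k$ bits. By contrast, for substrings over an infinite alphabet, the original condition remains sufficient for families containing the empty set.

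## 1. Introduction

A pattern language tells us which groups of objects can be described, and a representation theorem tells us which collections of such groups can occur. In Formal Concept Analysis (Ganter and Wille 1999) and in pattern structures (Ganter and Kuznetsov 2001), these collections are the closure systems. *Pattern setups* (Lumpe and Schmidt 2015) allow any poset of descriptions. For them, Belfodil, Kuznetsov, and Kaytoue (2019, Proposition 3.15), cited below as BKK, proved that a family $\mathcal F$ on a finite set of objects is a family of definable sets if and only if

$$\text{for each object, there is a smallest member of }\mathcal F\text{ containing it.}\tag{1}$$

Their *minimal representation* (Theorem 3.17) uses one description per member of $\mathcal F$.

Sequential patterns (Agrawal and Srikant 1995) are a main reason for studying pattern setups, so it is natural to ask what these two results become when descriptions must be sequences. Consider the following dataset, with patterns ordered by "is a subsequence of".

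| object | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| description | $ab$ | $ba$ | $a$ | $b$ |

Apart from the empty and the full set, its definable sets are $\{1\}$, $\{2\}$, $\{1,2,3\}$ and $\{1,2,4\}$. Now ask for a fifth object behaving like the first two, so that the list becomes

$$\{1\},\ \{2\},\ \{5\},\ \{1,2,3,5\},\ \{1,2,4,5\}.$$

Condition (1) holds, yet no dataset of words has these definable sets (Example 3.4). One might hope to repair (1) by adding further conditions, and then to bound the size of a smallest dataset. We prove that no effective repair and no computable bound exist.

**Outline and Contributions.**

1. After the definitions of Section 2, Section 3 shows that (1) remains the right condition for substrings over an infinite alphabet. It also explains how definable sets determine inequalities in the antichain completion.
2. Section 4 gives a fixed system of conditions from any solution of which two letters can be extracted, however the items were used originally. We treat words first and sequences of itemsets second.
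3. Section 5 shows that inequalities can then express shifts and arbitrary local rules. A rule costs no additional object.
4. Section 6 stores a program of $2^n/n^c$ bits in the definable sets of $n$ objects. For words or itemset sequences over at least two items, the length $L(n)$ needed to realize every realizable family then satisfies
$$\mathrm{BB}(2^n/n^c)\le L(n)\le \mathrm{BB}(2^n+c)$$
for large $n$ (Theorem 6.2). Realizability is undecidable (Theorem 6.3).

The closest earlier work concerns the first-order logic of the subsequence order on words. Without constants, its existential fragment is decidable (Kuske 2006) and its $\Sigma_2$ fragment is not (Karandikar and Schnoebelen 2015). Halfon, Schnoebelen, and Zetzsche (2017) proved that the existential fragment *with constants* is undecidable over two letters. They deduced the same for $\Sigma_2$ without constants by defining the constants. Baumann et al. (2023) showed that, with constants and at least three letters, every recursively enumerable relation is existentially definable.

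These results do not settle our question, because definable sets determine no constant, not even the empty word or a letter (Note 2.2). Section 4 overcomes this obstacle. Lemma 5.3 then follows the route of Halfon et al. through letter counts, addition, concatenation and commutation, with our inequalities replacing their constants and negations. Writing a computation as one word and comparing positions at a fixed distance is classical (Meyer and Stockmeyer 1972). The new ingredients are the normal forms of Section 4 and the way Section 6 reads almost $2^n$ bits out of $n$ objects.

## 2. On Sequences and Pattern Setups

A **sequence** over a set $\Sigma$ of items is a finite, possibly empty, list of nonempty finite subsets of $\Sigma$, called itemsets. We write $I_1\cdots I_k\sqsubseteq J_1\cdots J_m$ if there are $i_1<\dots<i_k$ with $I_j\subseteq J_{i_j}$ for all $j$. We then say that the second sequence **contains** the first. A **word** is a sequence of singletons, and $\varepsilon$ is the empty sequence.

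The **length** $|s|$ is the number of itemsets of $s$, and $|s|_a$ is the number of those containing the item $a$. If $u\sqsubseteq s$, then $|u|_a\le|s|_a$ for all $a$, and some inequality is strict unless $u=s$. We put $\downarrow s=\{u\mid u\sqsubseteq s\}$ and $[r]=\{1,\dots,r\}$.

**Definition 2.1.** A **pattern setup** $\mathbb P=(\mathcal G,(\mathcal D,\sqsubseteq),\delta)$ consists of a set of objects, finite and nonempty in this paper, a poset of descriptions, and a map $\delta:\mathcal G\to\mathcal D$, which we call the **dataset**. Put
$$ext(d)=\{g\in\mathcal G\mid d\sqsubseteq\delta(g)\},\qquad \mathbb P_{ext}=\{ext(d)\mid d\in\mathcal D\}.$$
The members of $\mathbb P_{ext}$ are the **definable sets**. A **sequential language** is the poset of all words, or of all sequences, over a finite or countable set of at least two items.

**Note 2.2.** In a sequential language, $\emptyset$ and $\mathcal G$ are always definable. The family $\mathbb P_{ext}$ depends only on the dataset, and can be computed by listing the subsequences of the objects. Putting one letter $a$ in front of every $\delta(g)$ does not change $\mathbb P_{ext}$: the new extent of $ad$ is the old extent of $d$, and all other patterns keep their extents. For this reason, our main results also hold if the empty sequence is excluded.

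Finally, fix an optimal universal machine in the sense of plain Kolmogorov complexity. Let $\mathrm{BB}(k)$ be the largest integer that it outputs on a program of at most $k$ bits. This is the program-size form of the **busy beaver function** (see Chaitin 1987). It eventually exceeds every computable function.

## 3. On Realizable Families

**Definition 3.1.** A family $\mathcal F\subseteq\wp(\mathcal G)$ is **realizable** in $\mathcal D$ if $\mathcal F=\mathbb P_{ext}$ for some dataset $\delta:\mathcal G\to\mathcal D$. For a sequential language $\mathcal D$, let $L_{\mathcal D}(n)$ be the least $\ell$ such that every realizable family on $n$ objects has a realization by sequences of length at most $\ell$.

The number $L_{\mathcal D}(n)$ is finite, since there are finitely many families on $n$ objects.

### 3.1. Substrings versus Subsequences

The running example of BKK orders nonempty words by "is a substring of". There, realizability is easy.

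**Proposition 3.2.** *Every family $\mathcal F$ on $n$ objects that contains $\emptyset$ and satisfies (1) is realizable in the substring order over an infinite alphabet, by words of length less than $2(n+1)^n$.*

*Proof.* For each nonempty $U\in\mathcal F$ take a letter $c_U$. Starting from the maximal members, define
$$u_U=c_U\,u_{V_1}\,c_U\,u_{V_2}\cdots u_{V_k}\,c_U,$$
where $V_1,\dots,V_k$ are the strict supersets of $U$ in $\mathcal F$. If there are none, $u_U=c_U$. The letter $c_V$ occurs in $u_U$ if and only if $U\subseteq V$, and in that case $u_V$ is a substring of $u_U$.

Let $\delta(g)=u_U$, where $U$ is the smallest member containing $g$. Then $ext(c_V)=ext(u_V)=V$. By induction, every nonempty substring of an object lies between $c_V$ and $u_V$ for some $V$. Hence $\mathbb P_{ext}=\mathcal F$. Finally, $|u_U|+1$ is twice the number of chains of $\mathcal F$ with least member $U$, and there are at most $(n+1)^n$ such chains. ∎

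Subsequences obey additional laws. Here is a simple one.

**Proposition 3.3.** *Let $U,V$ be incomparable definable sets of a dataset of words under the subsequence order. There are definable sets $U'\subsetneq U$ and $V'\subsetneq V$ with $U\cap V\subseteq U'\cup V'$.*

*Proof.* Let $u,v$ be longest words with extents $U,V$. Neither is a prefix of the other, so $u=pxu'$ and $v=pyv'$ with distinct letters $x,y$. In an object of $U\cap V$, one of $x,y$ comes first after the shortest prefix containing $p$. Thus the object contains $pyxu'$ or $pxyv'$. Take for $U'$ and $V'$ the extents of these two words, which lie strictly above $u$ and $v$ respectively. ∎

**Example 3.4.** The five-object family of the introduction violates this law for $U=\{1,2,3,5\}$ and $V=\{1,2,4,5\}$. It is realizable by itemset sequences: describe object 5 by the single itemset $\{a,b\}$.

### 3.2. Linking Definable Sets to Inequalities

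We now regard objects as **variables**, written in capitals, and identify a variable with its sequence when the dataset is clear.

**Definition 3.5.** A **term** is built from variables with $\wedge$ and $\vee$. Its value is obtained by reading $V$ as $\downarrow\delta(V)$, $\wedge$ as intersection and $\vee$ as union. The **inequality** $\tau\le\tau'$ holds if the value of $\tau$ is included in that of $\tau'$, and $\tau=\tau'$ abbreviates two inequalities. A **system** is a finite set of inequalities and negated inequalities.

These are the operations of the antichain completion considered by BKK, with each finite antichain replaced by its downset. For instance, $U\wedge V$ is generated by the maximal common descriptions of $U$ and $V$.

**Lemma 3.6.** *Two datasets with the same definable sets satisfy the same systems.*

*Proof.* A pattern $d$ belongs to the value of $\tau$ exactly when $\tau$, read as a Boolean formula, is true under the assignment whose true variables form $ext(d)$. ∎

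We use three operations on datasets.

- **Reversal** reverses every sequence.
- **Projection** on $\{a,b\}$ deletes all other items, and then all empty itemsets.
- If every sequence contains $pq$, **trimming by $(p,q)$** deletes from each sequence its shortest prefix containing $p$ and its shortest suffix containing $q$.

**Lemma 3.7.** *These operations preserve all inequalities and do not increase lengths.*

*Proof.* Reversal is an order automorphism. Projection intersects each $\downarrow\delta(V)$ with the set of sequences over $\{a,b\}$. Trimming replaces $\downarrow\delta(V)$ by its preimage under $d\mapsto pdq$. All three commute with unions and intersections. ∎

Negated inequalities can be destroyed by projection and trimming. We therefore keep them few and follow them explicitly.

## 4. From Arbitrary Solutions to Normal Solutions

**Definition 4.1.** A system is **anchored** if it contains the following conditions, for $i=1,2$, and has no other negated inequality:

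- (G1) $E\le V$ for every variable $V$;
- (G2) $A\le X^-\le X$, $\ B\le Y^-\le Y$, $\ X\wedge Y\le E$, $\ T_1\wedge T_2=X\vee Y$;
- (G3) $X\vee Y\le P$, $\ P\wedge T_i\le P_i\vee X$, $\ P_1\wedge X\le X^-$, $\ P_2\wedge X\le A$;
- (G4) $X\vee Y\le Q$, $\ Q\wedge T_i\le Q_i\vee Y$, $\ Q_1\wedge Y\le Y^-$, $\ Q_2\wedge Y\le B$;
- (G5) $X\not\le X^-$, $\ Y\not\le Y^-$.

**Example 4.2.** For every $M\ge2$, these conditions hold for the **standard values**
$$E=\varepsilon,\quad A=a,\quad X^-=a^{M-1},\quad X=a^M,\quad B=b,\quad Y^-=b^{M-1},\quad Y=b^M,$$
$$T_1=a^Mb^M,\quad P=a^{M-1}b^Ma,\quad P_1=a^{M-1}b^M,\quad P_2=b^Ma,$$
$$T_2=b^Ma^M,\quad Q=ba^Mb^{M-1},\quad Q_1=a^Mb^{M-1},\quad Q_2=ba^M.$$

**Definition 4.3.** Consider a solution of an anchored system in which all variables are words over two letters $a,b$. It is **standard** if it extends the standard values for some $M$. It is **normal** if
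$$E=\varepsilon,\qquad A,X^-,X\in a^+,\qquad B,Y^-,Y\in b^+,\qquad T_1\in a^*b^*,\qquad T_2\in b^*a^*.$$

### 4.1. On Words

**Proposition 4.4.** *Every solution of an anchored system by words, over any alphabet, can be turned into a normal solution without increasing lengths.*

*Proof.* **Choosing the letters.** By (G2) and (G5), there are letters $a,b$ with $|X|_a>|X^-|_a$ and $|Y|_b>|Y^-|_b$. Since $X\wedge Y=E$, every letter $c$ satisfies $\min(|X|_c,|Y|_c)=|E|_c$. Hence $|Y|_a=|E|_a$ and $|X|_b=|E|_b$. In particular $a\ne b$. Project on $\{a,b\}$, which keeps these counts.

Call *$a$-gap $j$* of a word the run of $a$'s between its $j$-th and $(j+1)$-th $b$. This includes $j=0$ and the final run. Define $b$-gaps symmetrically. The words $E\sqsubseteq X^-\sqsubseteq X$ have equally many $b$'s, and among such words $\sqsubseteq$ is the comparison of corresponding $a$-gaps. So some $a$-gap $j$ is longer in $X$ than in $X^-$. Likewise, some $b$-gap $i$ is longer in $Y$ than in $Y^-$.

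**The two gaps meet.** We claim that some prefix of $E$ has exactly $i$ letters $a$ and $j$ letters $b$. Otherwise, in $E$, either the $(i+1)$-th $a$ precedes the $j$-th $b$, or the $(j+1)$-th $b$ precedes the $i$-th $a$. By symmetry assume the former. Then
$$E=u\,ab\,v\qquad\text{with }|u|_a\ge i\text{ and }|u|_b+1\le j.$$
Consider $d=b^{|u|_b+1}a^{|v|_a+1}$.

- We have $d\not\sqsubseteq E$, because only $|v|_a$ letters $a$ follow the displayed $b$.
- We have $d\sqsubseteq X$, because $X$ has an additional $a$ in $a$-gap $j$, which follows that $b$.
- We have $d\sqsubseteq Y$, because $Y$ has an additional $b$ in $b$-gap $i$, which precedes the displayed $a$.

This contradicts $X\wedge Y\le E$ and proves the claim.

**Trimming.** Write $E=pq$ with $|p|_a=i$ and $|p|_b=j$. By (G1) we may trim by $(p,q)$. We have $pdq\sqsubseteq X$ exactly when $d=a^t$ and $t$ is at most the excess of $X$ over $E$ in $a$-gap $j$. The same holds for $X^-$. So, after trimming, $E=\varepsilon$, and $X^-$ and $X$ are distinct powers of $a$. Similarly, $Y^-$ and $Y$ are distinct powers of $b$. Thus (G5) still holds, and by Lemma 3.7 we still have a solution.

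Each $T_i$ contains $a$ and $b$, hence $ab$ or $ba$. By (G2) the two words share neither of these patterns. After a reversal if necessary, $T_1\in a^*b^*$ and $T_2\in b^*a^*$.

**The words $A$ and $B$ survive.** Suppose $A=\varepsilon$. By (G3), $P_2$ has no $a$, and so $ba\not\sqsubseteq P$. Then $P\in a^*b^*$, and the word $Xb$ is contained in both $P$ and $T_1$. It follows that $Xb\sqsubseteq P_1$, whence $X\sqsubseteq X^-$, a contradiction. The same argument with (G4) and the word $aY$ gives $B\neq\varepsilon$. ∎

### 4.2. On Sequences of Itemsets

Two items can also occur simultaneously. We write $z$ for the itemset $\{a,b\}$. The idea is to force one object to be $z$, as in Example 3.4, and to use it to exclude $z$ elsewhere.

Given an anchored system $\Phi$, form $\Phi^+$ by adding eleven variables $Z,F_i,X_i,Y_i,X_i^+,Y_i^+$, where $i=1,2$. Extend (G1) to them and add:

- (S1) $A\not\le B$, $\ B\not\le A$, $\ F_1\wedge F_2=F_1\wedge Z=F_2\wedge Z=A\vee B$;
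- (S2) $V\wedge Z\le A\vee B$ for every variable $V$ of $\Phi$;
- (S3) $F_i\vee X^-\le X_i\le T_i$, $\ F_i\vee Y^-\le Y_i\le T_i$, $\ X_i\vee Z\le X_i^+$, $\ Y_i\vee Z\le Y_i^+$;
- (S4) $X_1^+\wedge X_2^+\le Z\vee X$, $\ Y_1^+\wedge Y_2^+\le Z\vee Y$, $\ X_i^+\wedge Y_{3-i}^+\le Z$, $\ X_i^+\wedge Y_i^+\le Z\vee F_i$.

**Proposition 4.5.** *Every standard solution of $\Phi$ extends to a solution of $\Phi^+$ by sequences over $\{a,b\}$. Every solution of $\Phi^+$ by sequences, over any set of items, can be turned into a normal solution of $\Phi$ without increasing lengths.*

*Proof.* For the first statement, take $Z=z$, $F_1=ab$, $F_2=ba$ and
$$X_1=a^{M-1}b,\quad X_2=ba^{M-1},\quad Y_1=ab^{M-1},\quad Y_2=b^{M-1}a,$$
$$X_1^+=a^{M-1}z,\quad X_2^+=za^{M-1},\quad Y_1^+=zb^{M-1},\quad Y_2^+=b^{M-1}z.$$
Conditions (S1)–(S3) are immediate, and each inequality in (S4) holds with equality. We prove the second statement in three steps.

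**Step 1: obtaining $A=a$ and $B=b$.** Let $p$ be the longest common prefix of $A$ and $B$, and $q$ the longest common suffix of the remainders. By (G2), $pq\sqsubseteq E$, so we may trim by $(p,q)$. The new $A$ and $B$ are still incomparable, and they differ both in their first and in their last itemset. Write $A=Iu$ and $B=Jv$, with itemsets $I\ne J$.

Each of $F_1,F_2,Z$ contains $A$ and $B$. Compare its first position including $I$ with its first position including $J$. There are three types.

1. The former is earlier. Then the sequence contains $IB$.
2. The latter is earlier. Then it contains $JA$.
3. They coincide. Then it contains $(I\cup J)u$ and $(I\cup J)v$.

Two sequences of the same type would share a pattern strictly above $A$ or strictly above $B$. Such a pattern lies below neither $A$ nor $B$, contrary to (S1). Hence all three types occur. The occurrence of types 1 and 2 shows that $I$ and $J$ are incomparable.

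The pattern $Iv$ is shared by types 1 and 3, so it lies below $A$ or $B$. It is not below $B=Jv$, since the lengths agree and $I\not\subseteq J$. Thus $Iv\sqsubseteq Iu$, and $v\sqsubseteq u$. Symmetrically $u\sqsubseteq v$. Since the last itemsets of $A$ and $B$ differ, $u=v=\varepsilon$.

Choose $a\in I\setminus J$ and $b\in J\setminus I$, and project on $\{a,b\}$. Now $A=a$, $B=b$ and $E=\varepsilon$. By (G2), $X\in a^+$ and $Y\in b^+$. Each of $F_1,F_2,Z$ contains exactly one of $ab,ba,z$, and no two contain the same one. The one containing $z$ equals $z$, since any further itemset would create $ab$ or $ba$.

**Step 2: obtaining $Z=z$.** For $c\in\{a,b\}$, call $s$ *$c$-heavy* if $|s|_c>|Z|_c$. Two $c$-heavy sequences share the pattern $c^{|Z|_c+1}$, which lies below neither $Z$ nor $z$. Each of $X_i^+,Y_i^+$ contains $Z$ and $F_i$. It is therefore strictly above $Z$, and so it is $a$-heavy or $b$-heavy.

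Suppose that $X_1^+$ is $b$-heavy. By (S4), $X_2^+$ and $Y_2^+$ are not $b$-heavy, so both are $a$-heavy. By (S4) again, $X_1^+$ and $Y_1^+$ are not $a$-heavy, so both are $b$-heavy. There are two cases.

- If some $F_i$ equals $z$, this contradicts $X_i^+\wedge Y_i^+\le Z\vee F_i$.
- Otherwise $Z=z$. Then $X_1^+$ and $Y_1^+$ each have a single occurrence of $a$, which lies in an itemset $z$. Both contain $F_1$. Hence both contain $zb$ if $ab\sqsubseteq F_1$, and both contain $bz$ if $ba\sqsubseteq F_1$. This shared pattern lies below neither $Z$ nor $F_1$, again contradicting (S4).

So $X_1^+$ is not $b$-heavy. The argument is symmetric under $1\leftrightarrow2$ and under $(X,a)\leftrightarrow(Y,b)$. Thus neither $X_i^+$ is $b$-heavy and neither $Y_i^+$ is $a$-heavy.

Both $X_i^+$ are consequently $a$-heavy, and (S4) gives $aa\sqsubseteq X$. Each $T_i$ now contains $aa$ and $b$, hence $ab$ or $ba$. By (G2), one contains $ab$ and the other $ba$. By (S2), $Z$ contains neither, so $Z=z$. Condition (S2) then makes every variable of $\Phi$ a word. After a reversal if necessary, $T_1\in a^*b^*$ and $T_2\in b^*a^*$.

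**Step 3: recovering (G5).** The sequence $X_i\sqsubseteq T_i$ is a word containing $b$ and $X^-$. The only occurrence of $b$ in $X_i^+$ lies in an itemset $z$. An embedding of $X_i$ in $X_i^+$ sends $b$ to this position and all letters $a$ elsewhere. Hence $|X_i^+|_a\ge|X^-|+1$ for $i=1,2$. By (S4), $aX^-\sqsubseteq X$. Symmetrically $bY^-\sqsubseteq Y$. So (G5) holds, and Lemma 3.7 gives the remaining conditions of $\Phi$. ∎

## 5. On the Expressive Power of Inequalities

In this section all words are over $\{a,b\}$. In a normal solution, $A$ and $B$ are nonempty powers of $a$ and $b$ with unknown exponents. We use them as units.

### 5.1. Staircases and Concatenation

The **staircase** of a word $s$ is $\sigma(s)=\{(i,j)\in\mathbb N^2\mid a^ib^j\sqsubseteq s\}$.

**Lemma 5.1.** *The map $\sigma$ is a bijection from $\{a,b\}^*$ onto the nonempty finite downsets of $\mathbb N^2$.*

*Proof.* Let $k=|s|_a$. Let $h_i$ be the number of $b$'s after the $i$-th $a$, with $h_0=|s|_b$. Then $\sigma(s)=\{(i,j)\mid i\le k,\ j\le h_i\}$. Both the words and these downsets correspond bijectively to the lists $h_0\ge\dots\ge h_k\ge0$. ∎

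A variable $S$ is **bounded** if the system includes $S\wedge X\le X^-$ and $S\wedge Y\le Y^-$. In a normal solution this gives $|S|_a<|X|$ and $|S|_b<|Y|$. The values of
$$S\wedge X,\qquad S\wedge Y,\qquad S\wedge T_1,\qquad S\wedge T_2$$
then consist of *all* subsequences of $S$ in $a^*$, $b^*$, $a^*b^*$ and $b^*a^*$ respectively. The variables $E,A,B$ satisfy the two inequalities automatically.

**Definition 5.2.** A relation between bounded variables, possibly mentioning $A$ and $B$, is **expressible** if there is a finite set of inequalities, possibly using fresh bounded variables, such that:

1. the relation holds in every normal solution of an anchored system containing these inequalities;
2. whenever the relation holds with $A=a$ and $B=b$, the fresh variables can be assigned words so that the inequalities hold with the standard values for all large $M$.

Expressible relations are closed under conjunction and existential quantification.

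**Lemma 5.3.** *The following relations are expressible, as are those obtained from (i)–(iv) by exchanging $a$ and $b$:*

- (i) $|U|_a=|S|_a$;
- (ii) $U\in Sa^*$, *and* $U\in a^*S$;
- (iii) $|U|_a=|S|_a+|S'|_a$;
- (iv) $U=SS'$ *with* $S'\in a^*$, *and* $U=S'S$ *with* $S'\in a^*$;
- (v) $U\in(BA)^*$.

*Proof.* (i) Use $U\wedge X=S\wedge X$.

(ii) The inequalities $S\le U$ and $U\wedge T_1\le S\vee X$ say that $\sigma(U)$ is obtained from $\sigma(S)$ by adding only points of the form $(i,0)$. The staircases so obtained are those of the words $Sa^t$. By Lemma 5.1, this expresses $U\in Sa^*$. Replacing $T_1$ by $T_2$ expresses the mirror relation $U\in a^*S$. Exchanging the letters amounts to exchanging $X$ with $Y$ and $T_1$ with $T_2$.

(iii) Require $V_1\in a^*B$ with $|V_1|_a=|S|_a$, and $V_2\in Ba^*$ with $|V_2|_a=|S'|_a$. Require also $V\in V_1a^*$ and $V\in a^*V_2$. Since $B\ne\varepsilon$, this says $V=a^{|S|_a}Ba^{|S'|_a}$. Finally require $|U|_a=|V|_a$.

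(iv) Combine $S'\in Ea^*$ with (ii) and (iii).

(v) By (iv), the equation $UBA=BAU$ is expressible. The word $BA\in b^+a^+$ is not a proper power, and a word that commutes with such a word is a power of it (a classical fact; see Halfon et al. 2017, Fact 3.1). ∎

### 5.2. Shifts and Local Rules

**Lemma 5.4.** *For bounded variables $S_1,\dots,S_t$, the following is expressible with $O(t)$ variables in total. There are integers $K,w\ge2$ such that*
$$D_\lambda=(BA)^\lambda\quad\text{for }\lambda=K-2,\ K-1,\ K,\ K+w,\ K+w+1,$$
$$S_{k,d}=A^dS_kB^{\,w+1-d}\quad\text{for }k\in[t]\text{ and }d=0,\ 1,\ w-1,\ w,\ w+1.$$

Here the subscripts $\lambda$ and $d$ are formal names. The system does not depend on $K$ or $w$.

*Proof.* Take two variables in $(BA)^*$ and call their exponents $K-2$ and $w-2$. Exponents can be increased by one using Lemma 5.3(iv), and added using (iii) and (v). The word $A^d$ is the word of $a^*$ having as many $a$'s as $(BA)^d$, and similarly for $B^d$. So $O(1)$ variables give all the powers needed. Each $S_{k,d}$ takes two more applications of (iv). ∎

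Assume these relations from now on. The **probes of level $\lambda$** are the words $A^iB^{\lambda-i}$ with $0\le i\le\lambda$. Greedy matching gives
$$A^iB^j\sqsubseteq(BA)^\lambda\iff i+j\le\lambda.\tag{2}$$
For a word $S$ and $i\in\mathbb Z$, put $S[i]=1$ if $0\le i\le K$ and $A^iB^{K-i}\sqsubseteq S$. Put $S[i]=0$ otherwise.

We also impose
$$S_k\wedge(X\vee Y)\le D_K\qquad(k\in[t]),\tag{3}$$
which says that $|S_k|_a\le K|A|$ and $|S_k|_b\le K|B|$. Then, for $0\le i\le K+w+1$,
$$A^iB^{K+w+1-i}\sqsubseteq S_{k,d}\iff S_k[i-d]=1.\tag{4}$$
Indeed, for $d\le i\le K+d$ we cancel the common prefix $A^d$ and the common suffix $B^{w+1-d}$. For $i<d$ the probe has too many $b$'s, and for $i>K+d$ it has too many $a$'s.

**Lemma 5.5.** *Let $\lambda$ be one of $K-1$, $K$, $K+w+1$. Let $V_1,\dots,V_m$ be any variables, and let $\mathcal R\subseteq\{0,1\}^m$. Consider the **rule***

> *for every probe $\pi$ of level $\lambda$, the vector of truth values of $\pi\sqsubseteq V_1,\dots,\pi\sqsubseteq V_m$ belongs to $\mathcal R$.*

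*There are inequalities, using no new variable, that imply this rule in a normal solution and are equivalent to it under the standard values with $M>\lambda$.*

*Proof.* For each $v\notin\mathcal R$, impose
$$T_1\wedge D_\lambda\wedge\bigwedge_{v_k=1}V_k\ \le\ D_{\lambda-1}\vee\bigvee_{v_k=0}V_k.$$
Together these inequalities say that every pattern below $T_1$ and $D_\lambda$, but not below $D_{\lambda-1}$, has its vector in $\mathcal R$. By (2) and the boundedness of $D_\lambda$, every probe of level $\lambda$ is such a pattern. Under the standard values there are no others. ∎

## 6. From Computations to Definable Sets

We now write a computation along the probes of level $K$. Its input is stored in a table indexed by subsets of $r$ *address* variables. Shifting these variables would multiply their number by a constant, and we would lose that factor in the exponent. Instead, we compare consecutive addresses through the probes of level $K-1$, and shift only $O(\log r)$ variables.

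### 6.1. Simulating a Machine

Fix a deterministic Turing machine $\mathcal M$ with one tape whose cells are numbered $1,2,\dots$. It starts on cell 1 in a nonhalting state and never moves left of that cell.

**Proposition 6.1.** *Let $r\ge2$, and let $x$ be a binary string of length $\ell$ with $1\le\ell<\binom r{\lfloor r/2\rfloor}$. One can compute an anchored system $\Phi_x$ with $r+O(\log r)$ variables, the constant depending only on $\mathcal M$, such that:*

1. *if $\mathcal M$ halts on $x$, then $\Phi_x$ has a standard solution;*
2. *if $\Phi_x$ has a normal solution, then $\mathcal M$ halts on $x$, and the length of some word of that solution is at least the running time.*

*Proof.* **Cells.** Let $\Delta$ consist of the tape symbols, the pairs (state, tape symbol), and a separator $\#$. Let $\varphi:\Delta^3\to\Delta$ be the usual function giving the next content of a cell from the contents of the cell and its two neighbours. A neighbour $\#$ is treated as a cell without the head, and a halted head stays in place. We put $\varphi(\cdot,\#,\cdot)=\#$, so a head that steps onto a separator disappears. Let $c_0=\#$, and let $c_1,\dots,c_\ell$ be the initial contents of cells $1,\dots,\ell$.

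**Addresses.** Put $h=\lfloor r/2\rfloor$. Choose distinct $h$-subsets $H_0,\dots,H_\ell$ of $[r]$ such that
$$H_j=(H_{j-1}\setminus\{e_j\})\cup\{f_j\},\qquad e_j\in H_{j-1},\quad f_j\notin H_{j-1}.$$
This is possible because all $h$-subsets of $[r]$ can be listed so that consecutive ones differ by one exchange. This is the revolving-door order (Nijenhuis and Wilf 1978).

**Tiles.** A *tile* is a triple consisting of a content in $\Delta$, a left label and a right label. Labels belong to $[r]^2\cup\{\triangleright,*\}$. A tile $(c,*,*)$ is *plain*. Put
$$\mu_0=\triangleright,\qquad \mu_j=(e_j,f_j)\ \ (1\le j\le\ell),\qquad \mu_{\ell+1}=*,$$
and define the *input tiles* $\theta_j=(c_j,\mu_j,\mu_{j+1})$ for $0\le j\le\ell$. No input tile has left label $*$. Identify the tiles with distinct nonzero vectors of $\{0,1\}^t$, where $t=O(\log r)$. Write $\square$ for the zero vector.

**The system.** Take (G1)–(G5), bounded variables $S_1,\dots,S_t$, the inequalities of Lemma 5.4 and (3), and address variables $N_1,\dots,N_r$. Define
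$$\gamma_i=(S_1[i],\dots,S_t[i]),\qquad \alpha_i=\{e\in[r]\mid N_e[i]=1\}.$$
Thus $\gamma_i=\square$ outside $0\le i\le K$. Add the following three rules by Lemma 5.5.

- **(R1)** Every probe of level $K-1$ lies below at most $h+1$ of the $N_e$.
- **(R2)** For $0\le i\le K$, either $\gamma_i$ is a plain tile, or $(\gamma_i,\alpha_i)=(\theta_j,H_j)$ for some $j$.
- **(R3)** For $0\le i\le K+w+1$:
  - (a) if $\gamma_{i-1}=\square$ and $\gamma_i\ne\square$, then $\gamma_i=\theta_0$;
  - (b) if $\gamma_{i-1}$ and $\gamma_i$ are tiles, the right label of the first is the left label of the second;
  - (c) if $\gamma_{i-1}$ is a tile and $\gamma_i=\square$, the content of $\gamma_{i-1}$ carries a halting state;
  - (d) if $\gamma_i$ is plain and $\gamma_{i-w}=\square$, the content of $\gamma_i$ is the blank symbol;
  - (e) if $\gamma_i$ and $\gamma_{i-w}$ are tiles, then $\gamma_i$ is plain, and its content is $\varphi$ applied to the contents of $\gamma_{i-w-1},\gamma_{i-w},\gamma_{i-w+1}$, a non-tile being read as $\#$.

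Rule (R2) has level $K$. By (4), (R3) is a rule of level $K+w+1$ on the variables $S_{k,d}$. None of the three sets of allowed vectors depends on $K$ or $w$. This defines $\Phi_x$, which has $r+O(t)$ variables.

**Proof of statement 1.** Suppose that $\mathcal M$ halts after $\tau$ steps, and take $w>\ell+\tau+1$. For each time $0,\dots,\tau$, write $\#$ followed by the contents of cells $1,\dots,w-1$. Concatenate these rows, stopping at the halted head in the last row, and number the positions $0,\dots,K$.

Let $\gamma_i=\theta_i$ for $i\le\ell$. At the other positions, let $\gamma_i$ be the plain tile with the content just written. Let $\alpha_i=H_{\min(i,\ell)}$. By Lemma 5.1 we can choose words such that:

- $\sigma(S_k)$ consists of all $(i,j)$ with $i+j<K$, and of those $(i,K-i)$ for which bit $k$ of $\gamma_i$ is 1;
- $\sigma(N_e)$ is the downset generated by $(0,0)$ and the points $(i,K-i)$ with $e\in\alpha_i$.

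With $A=a$ and $B=b$, conditions (3), (R2) and (R3) hold by construction. The probe $a^ib^{K-1-i}$ lies below $N_e$ exactly when $e\in\alpha_i\cup\alpha_{i+1}$, which gives (R1). Lemmas 5.4 and 5.5 now give a standard solution for all large $M$.

**Proof of statement 2.** Take a normal solution. By (R2), $\gamma_0,\dots,\gamma_K$ are tiles. We first show that
$$(\gamma_j,\alpha_j)=(\theta_j,H_j)\qquad(0\le j\le\ell).$$
For $j=0$ this follows from (a) and (R2), since $\theta_0$ is the only input tile with left label $\triangleright$.

Suppose it holds for $j-1$, where $1\le j\le\ell$. No input tile carries a halting state, so (c) gives $j\le K$. By (b), $\gamma_j$ has left label $(e_j,f_j)$. By (R2), $(\gamma_j,\alpha_j)=(\theta_{j'},H_{j'})$ for some $j'$ with $\mu_{j'}=\mu_j$. In particular, $H_{j'}$ contains $f_j$ and omits $e_j$.

The probe $A^{j-1}B^{K-j}$ lies below the level-$K$ probes at positions $j-1$ and $j$. So (R1) gives $|H_{j-1}\cup H_{j'}|\le h+1$. Since $f_j\notin H_{j-1}$, we obtain
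$$H_{j'}\subseteq(H_{j-1}\cup\{f_j\})\setminus\{e_j\}=H_j.$$
Hence $j'=j$, which completes the induction.

By (b) and (R2), all tiles after position $\ell$ are plain. Moreover $w>\ell$, since otherwise (e) would make $\gamma_w=\theta_w$ plain. Cut the contents into rows of length $w$, the last row possibly being incomplete. By (d), the first row shows the initial configuration. By (e), successive rows show successive configurations as long as the head stays within cells $1,\dots,w-1$. If it leaves them, no later row contains a head.

By (c) with $i=K+1$, position $K$ carries a halting state. Thus $\mathcal M$ halts within $K/w$ steps, while $|D_K|\ge2K$. ∎

### 6.2. On the Size of a Smallest Representation

**Theorem 6.2.** *Let $\mathcal D$ be the language of words, or of itemset sequences, over a finite or countable set of at least two items. There is a constant $c$ such that, for all sufficiently large $n$,*
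$$\mathrm{BB}(2^n/n^c)\ \le\ L_{\mathcal D}(n)\ \le\ \mathrm{BB}(2^n+c).$$
*The lower bound is witnessed by a family that is realizable over two items. It applies to every realization of that family of the same kind (words or itemset sequences), over any set of items.*

*Proof.* **Lower bound.** Let $\mathcal M$ simulate the universal machine on its input. If that machine outputs an integer $m$, let $\mathcal M$ run for at least $m$ more steps and halt. Otherwise $\mathcal M$ does not halt.

For a suitable constant $c_0$ and $r=n-\lceil c_0\log_2n\rceil$, both $\Phi_x$ and $\Phi_x^+$ have at most $n$ variables. For a suitable $c$ and all large $n$,
$$\binom r{\lfloor r/2\rfloor}\ge\frac{2^r}{r+1}>\frac{2^n}{n^c}.$$
Let $x$ be a program of at most $2^n/n^c$ bits whose output is $\mathrm{BB}(2^n/n^c)$. It is nonempty for large $n$.

Use $\Phi_x$ in the case of words, and $\Phi_x^+$ in the case of itemset sequences. By Propositions 6.1 and 4.5, this system has a solution over $\{a,b\}$. Add objects described by $a$ until there are $n$ objects, and let $\mathcal F$ be the resulting family of definable sets.

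By Lemma 3.6, every realization of $\mathcal F$ solves the same system. Proposition 4.4 or 4.5 turns it into a normal solution of $\Phi_x$ without increasing lengths. By Proposition 6.1, the realization has a sequence of length at least $\mathrm{BB}(2^n/n^c)$.

**Upper bound.** Consider the algorithm that reads a string of $2^n$ bits as a family $\mathcal F$ on $n$ objects and enumerates the datasets in $\mathcal D$. When it finds one realizing $\mathcal F$, it outputs the length of its longest sequence. On a family for which the value $L_{\mathcal D}(n)$ is attained, it outputs an integer at least $L_{\mathcal D}(n)$. By optimality of the universal machine, this integer has a program of $2^n+O(1)$ bits. ∎

**Theorem 6.3.** *For each language $\mathcal D$ as in Theorem 6.2, it is undecidable whether an explicitly listed family of subsets of a finite set is realizable in $\mathcal D$. The realizable families are recursively enumerable, and the unrealizable ones are not.*

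*Proof.* Take $\mathcal M$ with an undecidable halting problem. Given a nonempty input $x$, compute $\Phi_x$ or $\Phi_x^+$ as appropriate. By the proof of Lemma 3.6, we can list the finitely many families on its variables that satisfy it. By Propositions 4.4, 4.5 and 6.1, $\mathcal M$ halts on $x$ if and only if one of these families is realizable. So realizability is undecidable.

Enumerating datasets enumerates the realizable families. Their complement therefore cannot be recursively enumerable. ∎

**Note 6.4.** The antichain completion removes this difficulty. Its definable sets are closed under intersection (BKK, Theorem 8.5). Conversely, let $\mathcal F$ be closed under intersection and contain $\emptyset$ and $\mathcal G$. Take one letter for each member of $\mathcal F$, and let $\delta(g)$ list, in a fixed order, the letters of the members containing $g$. Every extent is empty or an intersection of members, so these words realize $\mathcal F$. Their length is at most $2^n$.

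## 7. Conclusion and Discussion

The characterization and the minimal representation of BKK carry over to substrings over an infinite alphabet, with an explicit bound on lengths. For subsequences, with as few as two items, neither has an effective counterpart. No recursively enumerable list of checkable laws, such as Proposition 3.3, characterizes the definable sets. A sequential dataset also cannot always be replaced by one with the same definable sets whose size is computably bounded in the number of objects. With a single item the definable sets form a chain, so two items is the exact threshold.

These results concern the passage from a family to a dataset. They do not address the opposite problem raised by BKK, that of efficiently generating the definable sets of a given dataset.

Two questions remain open. The first is whether the factor $n^c$ in Theorem 6.2 can be replaced by a constant. Our addresses form an antichain, which alone loses a factor of order $\sqrt n$. The second is whether a family realizable by words can have an itemset realization that is shorter by more than any computable amount. Our proof uses different systems for the two languages and does not compare them.
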